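\documentclass{article}
\usepackage{amsfonts, amsmath, amsthm}
\usepackage{a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\Prob{{\mathbb P}}
\newcommand\E{{\mathbb E}}
\newcommand\V{{\rm Var}}
\newcommand\D{{\mathcal D}}
\newcommand\inprob{\buildrel {\rm P} \over \longrightarrow}
\newcommand\convlaw{\buildrel {\rm D} \over \longrightarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Central Limit Theorem for the\\
Average Jaccard Index of Erd\H{o}s--R\'{e}nyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Guo and Hu proved that the average Jaccard index of the random graph $G(n,p)$
is asymptotically normal when $np\to\infty$ and $n^2(1-p)\to\infty$.
We give a short, self-contained proof under the same conditions.
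The centered index is first written exactly as a weighted sum of the centered edge indicators,
in which no weight depends on its own edge.
One variance inequality then replaces the weights by their common mean,
and the theorem reduces to the central limit theorem for the binomial distribution.
\end{abstract}

\section{Introduction}

The {\em Jaccard index} of two finite sets is the proportion of the elements of their union
that belong to both~\cite{jaccard1901}.
Applied to the neighborhoods of two vertices of a graph, it measures how alike these vertices are.
Its mean over all pairs of vertices is the {\em average Jaccard index} of the graph.

For the Erd\H{o}s--R\'{e}nyi graph $G(n,p)$, Feng, Guo and Hu~\cite[Theorem 2]{feng2024}
showed that this average is asymptotically normal if $np\to\infty$ and $n^2(1-p)\to\infty$.
Theirs is the only earlier proof that we know of.
It replaces the denominator of each index by its expectation.
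The resulting main term is handled by a joint limit theorem for the numbers of edges
and of paths of length two, taken from~\cite{feng2013}.
The variance of the remainder is then computed separately for equal, overlapping and disjoint vertex pairs.
This takes several further case distinctions, a Chernoff bound,
and the asymptotics of inverse moments from~\cite{shi2010,wang2008}.

The proof in this paper keeps the denominators and groups the terms by edges.
This turns the centered average into a sum of centered edge indicators with random weights,
each weight being a function of the other edges only.
The error made in replacing the weights by their mean is controlled by the effect
of switching one edge on one weight, and a crude bound on that effect is enough.
No covariance between two Jaccard indices is computed, no paths are counted,
and one argument covers the whole range of $p$.
The only limit theorem needed is the classical one for the binomial distribution.

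The general tools are standard, and we prove them in the form required.
Approximating a graph statistic by the edge count is the projection method
(see, e.g., \cite[Chapter 6]{janson2000}).
Weighted sums of the above kind are known as discrete Skorohod integrals,
and our Lemma~\ref{lemvar} combines their isometry formula~\cite[Proposition 9.3]{privault2008}
with the Efron--Stein inequality~\cite{efron1981}.
This calculus was applied to subgraph and degree counts in $G(n,p)$ in~\cite{krokowski2017}.
What we add is the observation that the centered average Jaccard index is such a sum
with simple explicit weights.

Our notation is as follows. We take $n\ge3$ and $0<p=p(n)<1$, and put
\[
[n]=\{1,\dots,n\},\qquad q=1-p,\qquad m=n-2,\qquad N=\binom n2 .
\]
The letters $e$ and $f$ range over the $N$ two-element subsets of $[n]$, and $a\vee b=\max\{a,b\}$.
The arrows $\convlaw$ and $\inprob$ stand for convergence in distribution and in probability as $n\to\infty$.

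Section 2 gives an exact representation of the index of one vertex pair,
and the moments of the factors that occur in it.
In Section 3 we sum this representation over all pairs and prove the theorem.

\section{Jaccard index of a vertex pair}

For $e=\{i,j\}$, write $I_e=I_{ij}=I_{ji}$ for the indicator that $e$ is an edge of $G(n,p)$.
These $N$ indicators are independent, each with mean $p$.
For distinct vertices $i$ and $j$, set
\[
S_{ij}=\sum_{k\ne i,j}I_{ik}I_{jk},\qquad T_{ij}=\sum_{k\ne i,j}I_{ik}\vee I_{jk}.
\]
As in~\cite{feng2024}, the Jaccard index of $i$ and $j$ is $J_{ij}=S_{ij}/T_{ij}$ if $T_{ij}>0$,
and $J_{ij}=p/(2-p)$ if $T_{ij}=0$.

\subsection{An exact representation}

For distinct vertices $i,j,k$, define
\begin{equation}\label{Ydef}
Y_{ij,k}=Y_{ji,k}=\Big(1+\sum_{l\ne i,j,k}I_{il}\vee I_{jl}\Big)^{-1}.
\end{equation}
This is a function of $2(m-1)$ edge indicators, {\em none of which involves the vertex $k$}.

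\begin{proposition}\label{proprep}
For any distinct $i,j\in[n]$,
\begin{equation}\label{pairrep}
(2-p)J_{ij}-p=\sum_{k\ne i,j}\big[(I_{ik}-p)I_{jk}+(I_{jk}-p)I_{ik}\big]Y_{ij,k}.
\end{equation}
\end{proposition}

\begin{proof}
Both sides vanish if $T_{ij}=0$, so suppose that $T_{ij}>0$.
Since $I_{ik}\vee I_{jk}=I_{ik}+I_{jk}-I_{ik}I_{jk}$, the expression in square brackets equals
\[
V_{ij,k}=(2-p)I_{ik}I_{jk}-p(I_{ik}\vee I_{jk}).
\]
If $V_{ij,k}\ne0$, then $I_{ik}\vee I_{jk}=1$, and so $Y_{ij,k}=1/T_{ij}$.
The right-hand side of \eqref{pairrep} is therefore $\big((2-p)S_{ij}-pT_{ij}\big)/T_{ij}$, as required.
\end{proof}

The variables $V_{ij,k}$ come from~\cite{feng2024}, as does the device of separating the $k$th term
of $T_{ij}$ when $V_{ij,k}\ne0$, which is used there within the covariance calculations.
The point of \eqref{pairrep} is that each half of the $k$th summand is a centered edge indicator
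times a variable independent of it.

\subsection{Inverse moments}

The moments of $Y_{ij,k}$ follow from a classical identity for the binomial distribution
(cf.~\cite{chao1972}).

\begin{proposition}\label{propmom}
For any distinct $i,j,k\in[n]$ and any integer $s\ge1$,
\[
\E[Y_{ij,k}]=\frac{1-q^{2m}}{mp(2-p)},\qquad \E\big[Y_{ij,k}^s\big]\le\frac{s!}{(mp)^s}.
\]
\end{proposition}

\begin{proof}
We have $Y_{ij,k}=1/(1+X)$, where $X\sim{\rm Bin}(m-1,r)$ and $r=1-q^2=p(2-p)$.
Let $X_s\sim{\rm Bin}(m-1+s,r)$. Comparing binomial coefficients gives
\[
\frac{\Prob(X=t)}{(t+1)\cdots(t+s)}=\frac{\Prob(X_s=t+s)}{m(m+1)\cdots(m+s-1)\,r^s},
\qquad 0\le t\le m-1.
\]
Sum over $t$. The case $s=1$ is the first claim, since $\Prob(X_1\ge1)=1-q^{2m}$.
The second follows because $(t+1)\cdots(t+s)\le s!\,(t+1)^s$ and $r\ge p$.
\end{proof}

\section{Average Jaccard index}

We turn to the average $J_n=N^{-1}\sum_{i<j}J_{ij}$. The result to be proved is the following.

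\begin{theorem}[Feng, Guo and Hu~\cite{feng2024}]\label{main}
Suppose that $np\to\infty$ and $n^2(1-p)\to\infty$. Then, with $Z$ standard normal,
\[
\frac{n(2-p)^2}{\sqrt{8p(1-p)}}\Big(J_n-\frac{p}{2-p}\Big)\convlaw Z.
\]
\end{theorem}

When \eqref{pairrep} is summed over $i<j$, the term $(I_{ik}-p)I_{jk}Y_{ij,k}$
appears exactly once for every ordered triple $(i,j,k)$ of distinct vertices.
Grouping these terms by the pair $e=\{i,k\}$, we obtain
\begin{equation}\label{rep}
N\big((2-p)J_n-p\big)=\sum_e(I_e-p)U_e,
\end{equation}
where
\[
U_{\{i,k\}}=W_{ik}+W_{ki},\qquad W_{ik}=\sum_{j\ne i,k}I_{jk}Y_{ij,k}.
\]
By \eqref{Ydef}, neither $W_{ik}$ nor $W_{ki}$ involves $I_{ik}$. Thus $U_e$ does not depend on $I_e$.

Two lemmas allow us to replace the weights $U_e$ by their mean.
For a function $F$ of the edge indicators, let $\Delta_fF$ be its value with $I_f$ set to $1$
minus its value with $I_f$ set to $0$, and put
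\[
\D(F)=pq\sum_f\E\big[(\Delta_fF)^2\big].
\]

\begin{lemma}\label{lemvar}
For each $e$, let $F_e$ be a real function of the edge indicators that does not depend on $I_e$. Then
\[
\E\Big[\Big(\sum_e(I_e-p)\big(F_e-\E[F_e]\big)\Big)^2\Big]\le2pq\sum_e\D(F_e).
\]
\end{lemma}

\begin{proof}
For a set $A$ of vertex pairs, let $\xi_A=\prod_{f\in A}\big((I_f-p)/\sqrt{pq}\big)$.
By independence these $2^N$ variables are orthonormal,
so they form a basis for the functions of the edge indicators.
Expand $F_e-\E[F_e]=\sum_Ac_e(A)\xi_A$, and note that $c_e(A)=0$ if $A=\emptyset$ or $e\in A$.
Since $\sqrt{pq}\,\Delta_f\xi_A$ equals $\xi_{A\setminus\{f\}}$ for $f\in A$ and $0$ otherwise,
\[
\D(F_e)=\sum_A|A|\,c_e(A)^2.
\]
For $e\notin A$ we have $(I_e-p)\xi_A=\sqrt{pq}\,\xi_{A\cup\{e\}}$.
By orthonormality and the Cauchy--Schwarz inequality, the expectation in the lemma is thus
\[
pq\sum_B\Big(\sum_{e\in B}c_e(B\setminus\{e\})\Big)^2
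\le pq\sum_B|B|\sum_{e\in B}c_e(B\setminus\{e\})^2
=pq\sum_e\sum_A(|A|+1)\,c_e(A)^2.
\]
The lemma follows because $|A|+1\le2|A|$ for $A\ne\emptyset$.
\end{proof}

\begin{lemma}\label{lemweight}
If $mp\ge1$, then $\D(W_{ik})\le386\,q/(mp)$ for any distinct $i,k\in[n]$.
\end{lemma}

\begin{proof}
Fix $i$ and $k$, and let $j$ range over the other $m$ vertices.
Write $Y_j=Y_{ij,k}$, $W=\sum_jI_{jk}Y_j$ and $d=\sum_jI_{jk}$.
Switching one indicator changes $Y_j$ from $1/t$ to $1/t'$, where $t,t'\ge1$ and $|t-t'|\le1$.
Hence $t\le2t'$, and $|\Delta_fY_j|\le1/(tt')\le2Y_j^2$.
As $Y_j$ depends on fewer than $2m$ indicators,
\begin{equation}\label{gradY}
\sum_f(\Delta_fY_j)^2\le8mY_j^4.
\end{equation}

Recall that no $Y_j$ involves an edge at $k$.
So $\Delta_{\{i,k\}}W=0$ and $\Delta_{\{j,k\}}W=Y_j$,
while for $k\notin f$ the Cauchy--Schwarz inequality gives
\[
(\Delta_fW)^2=\Big(\sum_jI_{jk}\Delta_fY_j\Big)^2\le d\sum_jI_{jk}(\Delta_fY_j)^2.
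\]
Summing over $f$ and using \eqref{gradY}, we get
\[
\sum_f(\Delta_fW)^2\le\sum_jY_j^2+8md\sum_jI_{jk}Y_j^4.
\]
The families $(I_{jk})_j$ and $(Y_j)_j$ are independent,
and $d\sim{\rm Bin}(m,p)$ satisfies $\E[d^2]\le(mp)^2+mp\le2(mp)^2$.
Proposition~\ref{propmom} with $s=2$ and $s=4$ now yields
\[
\D(W)\le pq\Big(\frac{2m}{(mp)^2}+8m\,\E[d^2]\,\frac{24}{(mp)^4}\Big)\le\frac{386\,q}{mp}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The hypotheses ensure that $0<p<1$ and $mp\ge1$ for all large $n$.
By independence and Proposition~\ref{propmom}, every $W_{ik}$ has mean
\[
w=mp\,\E[Y_{ij,k}]=\frac{1-q^{2m}}{2-p}.
\]
Let $M_n=\sum_eI_e\sim{\rm Bin}(N,p)$ be the number of edges. Then \eqref{rep} reads
\begin{equation}\label{decomp}
N\big((2-p)J_n-p\big)=2w(M_n-Np)+R_n,\qquad R_n=\sum_e(I_e-p)\big(U_e-\E[U_e]\big).
\end{equation}
Since $\D(U_{\{i,k\}})\le2\D(W_{ik})+2\D(W_{ki})$, Lemmas~\ref{lemvar} and~\ref{lemweight} give
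\begin{equation}\label{Rbound}
\frac{\E[R_n^2]}{Npq}\le\frac{3088\,q}{mp}\longrightarrow0.
\end{equation}
Multiplying \eqref{decomp} by $(2-p)/(2\sqrt{Npq})$, we arrive at
\begin{equation}\label{final}
\frac{\sqrt{n(n-1)}\,(2-p)^2}{\sqrt{8pq}}\Big(J_n-\frac{p}{2-p}\Big)
=(1-q^{2m})\frac{M_n-Np}{\sqrt{Npq}}+\frac{2-p}{2}\cdot\frac{R_n}{\sqrt{Npq}}.
\end{equation}
The last term tends to $0$ in probability by \eqref{Rbound}, and $q^{2m}\le{\rm e}^{-2mp}\to0$.
Moreover $Npq\ge\frac12\min\{Np,Nq\}\to\infty$.
A standardized binomial variable whose variance before standardization tends to infinity
is asymptotically standard normal (the de Moivre--Laplace theorem),
so $(M_n-Np)/\sqrt{Npq}\convlaw Z$.
As $\sqrt{n(n-1)}/n\to1$, Slutsky's lemma finishes the proof.
\end{proof}

The condition $n^2(1-p)\to\infty$ was needed only for the limit law of $M_n$.
The same formulas therefore give the variance of $J_n$,
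and also its limit law at the boundary of that condition.

\begin{corollary}
Suppose that $np\to\infty$ and $p<1$.
\begin{itemize}
\item[(i)] We have $\V[J_n]=(1+o(1))\,\dfrac{8p(1-p)}{n^2(2-p)^4}$.
\item[(ii)] If $n^2(1-p)\to c\in(0,\infty)$, then $n^2(1-J_n)/4\convlaw{\rm Poi}(c/2)$,
the Poisson law with mean $c/2$.
\end{itemize}
\end{corollary}

\begin{proof}
On the right-hand side of \eqref{final}, the variance of the first term tends to $1$,
and the second term tends to $0$ in mean square. This proves (i).
For (ii), rearrange \eqref{decomp} as
\[
(2-p)N(1-J_n)=2w(N-M_n)+2(1-w)Nq-R_n.
\]
Here $p\to1$, $w\to1$ and $Nq\to c/2$, so $R_n\inprob0$ by \eqref{Rbound}.
The claim follows since $N-M_n\sim{\rm Bin}(N,q)$ converges in distribution to ${\rm Poi}(c/2)$.
\end{proof}

\end{document}
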